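# A short proof by averaging of the convergence of a composite iterative method for generalized mixed equilibrium problems, variational inequality problems and optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Jung's strong convergence theorem (J. Inequal. Appl. 2011:51, Theorem 3.1) for a composite iteration on a closed subspace of a Hilbert space. The proof sums one inequality over blocks of indices and identifies a weak limit of the block averages. It needs no asymptotic regularity step and no comparison of resolvents. The summability conditions on the nonexpansive mappings and on three of the four parameter sequences are not used. It suffices that these three sequences stay in Jung's ranges, that the anchoring parameters satisfy Wittmann's conditions, and that the mappings converge pointwise to a mapping whose fixed points are their common fixed points. The limit solves a variational inequality. It also solves Jung's optimization problem when the linear operator is self-adjoint, as it is taken to be in his proof.

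**2010 Mathematics Subject Classifications:** 47H09; 47H10; 47J20; 47J25; 49J40.

**Keywords:** generalized mixed equilibrium problem, variational inequality, nonexpansive mapping, Halpern iteration, weighted average

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $B:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [1] asks for $x\in C$ with

$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $GMEP(\Theta,\varphi,B)$. For $\Theta=0$ and $\varphi=0$, this is the solution set $VI(C,B)$ of a variational inequality.

In 2011, Jung [2] studied the scheme

$$\begin{cases}\Theta(u_n,y)+\langle Bx_n,y-u_n\rangle+\varphi(y)-\varphi(u_n)+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(u_n-\lambda_nFu_n),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nFy_n),\quad n\ge1.\end{cases}\tag{IS}$$

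Here $C\pm C\subset C$, the $T_n$ are nonexpansive, $B$ and $F$ are inverse-strongly monotone, $f$ is a contraction and $A$ is strongly positive. He proved strong convergence to a point of

$$\Omega:=\bigcap_{n=1}^\infty\operatorname{Fix}(T_n)\cap VI(C,F)\cap GMEP(\Theta,\varphi,B)$$

which solves

$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\qquad\text{where }h'=\gamma f.\tag{OP}$$

Among his hypotheses are

$$\sum_{n=1}^\infty\big(|\beta_{n+1}-\beta_n|+|\lambda_{n+1}-\lambda_n|+|r_{n+1}-r_n|\big)<\infty,\qquad\sum_{n=1}^\infty\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty\tag{1.2}$$

for every bounded $D\subset C$.

The scheme descends from the iteration of Halpern [3] and Wittmann [4]. The most economical earlier treatments of such schemes that we know merge the inner steps into a single sequence of nonexpansive mappings. See Aoyama et al. [5], Chancelier [6], Aoyama [7], and Aoyama and Kimura [8]. Written out for (IS), this route has four parts:

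1. Estimate how each inner mapping, including the resolvent, varies with $n$.
2. Deduce $\|x_{n+1}-x_n\|\to0$ from (1.2) and a lemma on recursive inequalities [9].
3. Pass to a limiting composite mapping, apply demiclosedness, and identify its fixed points.
4. Apply the lemma on recursive inequalities again.

In this article, we do without the first two parts, the composite mapping and the recursive lemma. We derive one inequality for $\|x_n-q\|^2$, where $q$ is the expected limit. If convergence failed, summing it over suitable blocks would give weighted averages of the iterates with a weak limit $p\in\Omega$ that violates the variational inequality defining $q$. The only information needed on consecutive iterates is that $x_{n+1}-x_n$ is small *on average*, and summation by parts gives this for every bounded sequence. As a by-product, (1.2) can be replaced by pointwise convergence of $\{T_n\}$.

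The individual devices are classical. Our identification of a weak limit of averages as a fixed point is the argument of the nonlinear ergodic theorem [10,11]. Step-size weighted averages were used for monotone problems by Bruck [12] and Passty [13], and later in penalty schemes [14]. Blocks of prescribed total step size are standard in stochastic approximation [15], and retaining a negative residual term in the basic inequality is familiar from Maingé [16]. What we contribute is their combination as a replacement for the asymptotic regularity argument.

## 2 Preliminaries and lemmas

We write $\rightharpoonup$ for weak convergence. We use the contraction principle and the following textbook facts:

- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed, so lower semicontinuous convex functions are weakly lower semicontinuous.
- A nonexpansive self-mapping of $C$ has a closed convex fixed point set.
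- A point $z\in C$ equals $P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$.

A mapping $E:C\to H$ is *$\kappa$-inverse-strongly monotone*, where $\kappa>0$, if $\langle Ex-Ey,x-y\rangle\ge\kappa\|Ex-Ey\|^2$ for all $x,y\in C$. It is then monotone and $1/\kappa$-Lipschitz.

For $G:C\times C\to\mathbb R$, put $EP(G)=\{p\in C:G(p,y)\ge0\ \ \forall y\in C\}$. The usual conditions on $G$ are that, for all $x,y,z\in C$:

(A1) $G(x,x)=0$;

(A2) $G(x,y)+G(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

(A4) $G(x,\cdot)$ is convex and lower semicontinuous.

These conditions are preserved by sums. They hold for $\varphi(y)-\varphi(x)$ when $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and for $\langle Ex,y-x\rangle$ when $E$ is monotone and continuous.

The first two lemmas are Minty's characterization (see [17]) and the standard estimates for a forward-backward step. We prove both.

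**Lemma 2.1** *If $\Phi$ satisfies* (A1)–(A4)*, then $EP(\Phi)=\{p\in C:\Phi(y,p)\le0\ \ \forall y\in C\}$. In particular, $EP(\Phi)$ is closed and convex.*

**Proof** The inclusion $\subset$ follows from (A2). Let $p$ belong to the set on the right, let $y\in C$, and put $y_t=ty+(1-t)p$ for $0<t<1$. Then

$$0=\Phi(y_t,y_t)\le t\Phi(y_t,y)+(1-t)\Phi(y_t,p)\le t\Phi(y_t,y),$$

so $\Phi(p,y)\ge0$ by (A3). The last assertion follows from (A4). □

**Lemma 2.2** *Let $G$ satisfy* (A1)–(A4)*, let $E$ be $\kappa$-inverse-strongly monotone, and put $\Phi(x,y)=G(x,y)+\langle Ex,y-x\rangle$. Suppose that $r>0$ and $x,x^+\in C$ satisfy*

$$G(x^+,y)+\langle Ex,y-x^+\rangle+\frac1r\langle y-x^+,x^+-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$

*Then:*

(i) $\|x^+-p\|^2\le\|x-p\|^2-\big(1-\frac r{2\kappa}\big)\|x-x^+\|^2$ *for all $p\in EP(\Phi)$;*

(ii) $\Phi(y,x^+)\le\big(\frac1\kappa+\frac1r\big)\|x-x^+\|\,\|y-x^+\|$ *for all $y\in C$.*

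**Proof** (i) Put $w=Ex-Ep$. Adding $\Phi(p,x^+)\ge0$ to (2.1) with $y=p$ and using (A2), we get

$$\frac1r\langle x^+-p,x^+-x\rangle\le\langle w,p-x^+\rangle\le-\kappa\|w\|^2+\|w\|\,\|x-x^+\|\le\frac{\|x-x^+\|^2}{4\kappa}.$$

Now use $2\langle x^+-p,x^+-x\rangle=\|x^+-p\|^2+\|x^+-x\|^2-\|x-p\|^2$.

(ii) By (A2) for $\Phi$ and (2.1),

$$\Phi(y,x^+)\le-\Phi(x^+,y)\le\Big\langle Ex-Ex^++\frac{x^+-x}{r},\ y-x^+\Big\rangle,$$

and $E$ is $1/\kappa$-Lipschitz. □

The third lemma supplies the averages. It assumes Wittmann's conditions on $\{\alpha_n\}\subset[0,1]$:

$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty.\tag{W}$$

**Lemma 2.3** *Assume* (W)*. Let $\eta>0$ and let $n_j\to\infty$ be integers. For large $j$, let $m_j<n_j$ be the largest integer such that $\sigma_j:=\sum_{n=m_j}^{n_j-1}\alpha_n\ge\eta$. Put $I_j=\{m_j,\dots,n_j-1\}$ and*

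$$M_j(a_n)=\frac1{\sigma_j}\sum_{n\in I_j}\alpha_na_n$$

*for any sequence $\{a_n\}$ in $H$ or $\mathbb R$. Then, as $j\to\infty$:*

(i) *$m_j\to\infty$ and $\sigma_j\to\eta$; in particular, $M_j(a_n)\to0$ whenever $a_n\to0$;*

(ii) *$M_j(a_{n+1}-a_n)\to0$ whenever $\{a_n\}$ is bounded.*

**Proof** Since $\sum\alpha_n=\infty$, the integer $m_j$ exists for large $j$ and tends to infinity. Maximality gives $\eta\le\sigma_j<\eta+\alpha_{m_j}$, which proves (i). For (ii), summation by parts gives

$$\sigma_jM_j(a_{n+1}-a_n)=\alpha_{n_j}a_{n_j}-\alpha_{m_j}a_{m_j}+\sum_{n\in I_j}(\alpha_n-\alpha_{n+1})a_{n+1},$$

and the right side tends to $0$ by (W). □

## 3 Main results

The condition $C\pm C\subset C$ of [2] means that the closed convex set $C$ is a linear subspace. It keeps $y_n$ in $C$.

**Theorem 3.1** *Let $C\pm C\subset C$, and assume the following.*

(H1) *$\Theta$ satisfies* (A1)–(A4)*, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The mappings $F,B:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively.*

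(H2) *The mappings $T_n:C\to C$ are nonexpansive and converge pointwise to a mapping $T$ with $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)$. The set $\Omega$ is nonempty.*

(H3) *$f:C\to C$ is a contraction with constant $k\in(0,1)$, and $A:C\to C$ is bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in C$. The constants $\mu,\gamma,\bar\gamma>0$ satisfy $\gamma k<1+\mu\bar\gamma$.*

(H4) *$\{\alpha_n\}\subset[0,1]$ satisfies* (W)*, $\beta_n\ge0$, $\sup_n\beta_n<1$, $\lambda_n\in[a,b]\subset(0,2\alpha)$ and $r_n\in[c,d]\subset(0,2\beta)$.*

*Let $u\in C$, and let $\{x_n\},\{y_n\},\{u_n\}\subset C$ satisfy* (IS)*. Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $q\in\Omega$ such that*

$$\langle u+\gamma f(q)-(I+\mu A)q,\ p-q\rangle\le0,\quad\forall p\in\Omega.\tag{3.1}$$

*If $A$ is self-adjoint and $h$ is a potential function for $\gamma f$, then $q$ is the unique solution of* (OP).

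**Proof** Put $\bar A=I+\mu A$, $z_n=P_C(u_n-\lambda_nFu_n)$, $w_n=P_C(y_n-\lambda_nFy_n)$, and

$$\Phi_1(x,y)=\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle,\qquad\Phi_2(x,y)=\langle Fx,y-x\rangle.$$

Both bifunctions satisfy (A1)–(A4), and $\Omega=\operatorname{Fix}(T)\cap EP(\Phi_1)\cap EP(\Phi_2)$. Lemma 2.2 applies to the step $x_n\mapsto u_n$ with $\Phi=\Phi_1$, $E=B$ and $r=r_n$. By the characterization of $P_C$, it also applies to $u_n\mapsto z_n$ and $y_n\mapsto w_n$ with $G=0$, $E=F$ and $r=\lambda_n$.

**Step 1: The point $q$.** Fix $\rho$ with $\gamma k<\rho<1+\mu\bar\gamma$, and put $\tau=\rho-\gamma k$. Choose $t_0\in(0,\frac1{2\rho}]$ so small that

$$\|I-t\bar A\|^2\le1-2t(1+\mu\bar\gamma)+t^2\|\bar A\|^2\le(1-\rho t)^2,\quad0\le t\le t_0.\tag{3.2}$$

The set $\Omega$ is closed and convex, by Lemma 2.1 and because $T$ is nonexpansive. The mapping $x\mapsto P_\Omega\big(x+t_0(u+\gamma f(x)-\bar Ax)\big)$ is a contraction of $\Omega$ with constant $1-\tau t_0$. Its fixed points are exactly the solutions of (3.1), so $q$ exists and is unique.

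Put $v=u+\gamma f(q)-\bar Aq$. After discarding finitely many indices, we may assume that $\alpha_n\le t_0$ for all $n$.

**Step 2: The basic inequality.** Let $\varepsilon=\min\{1-\frac d{2\beta},\,1-\frac b{2\alpha},\,1-\sup_n\beta_n\}>0$. Lemma 2.2(i), used twice, gives

$$\|z_n-q\|^2\le\|x_n-q\|^2-\varepsilon\big(\|x_n-u_n\|^2+\|u_n-z_n\|^2\big).\tag{3.3}$$

It also gives $\|u_n-q\|\le\|x_n-q\|$ and $\|T_nw_n-q\|\le\|w_n-q\|\le\|y_n-q\|$. Since $x_{n+1}-y_n=\beta_n(T_nw_n-y_n)$, it follows that

$$\begin{aligned}\|x_{n+1}-q\|^2&=(1-\beta_n)\|y_n-q\|^2+\beta_n\|T_nw_n-q\|^2-\beta_n(1-\beta_n)\|T_nw_n-y_n\|^2\\&\le\|y_n-q\|^2-\varepsilon\|x_{n+1}-y_n\|^2.\end{aligned}\tag{3.4}$$

Moreover, $y_n-q-\alpha_nv=(I-\alpha_n\bar A)(T_nz_n-q)+\alpha_n\gamma(f(x_n)-f(q))$, so (3.2) yields

$$\|y_n-q-\alpha_nv\|\le(1-\rho\alpha_n)\|z_n-q\|+\gamma k\alpha_n\|x_n-q\|.\tag{3.5}$$

Thus $\|x_{n+1}-q\|\le\|y_n-q\|\le(1-\tau\alpha_n)\|x_n-q\|+\alpha_n\|v\|$. By induction, $\|x_n-q\|\le\max\{\|x_1-q\|,\|v\|/\tau\}$. Hence $\{x_n\}$, $\{u_n\}$, $\{z_n\}$, $\{T_nz_n\}$ and $\{y_n\}$ are bounded, and

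$$y_n-T_nz_n=\alpha_n\big(u+\gamma f(x_n)-\bar AT_nz_n\big)\to0.\tag{3.6}$$

The two coefficients in (3.5) are nonnegative with sum at most $1$. Convexity of the square therefore gives

$$\begin{aligned}\|y_n-q\|^2&\le\|y_n-q-\alpha_nv\|^2+2\alpha_n\langle v,y_n-q\rangle\\&\le(1-\rho\alpha_n)\|z_n-q\|^2+\gamma k\alpha_n\|x_n-q\|^2+2\alpha_n\langle v,y_n-q\rangle.\end{aligned}$$

Put

$$s_n=\|x_n-q\|^2,\qquad e_n=\|x_n-u_n\|+\|u_n-z_n\|+\|x_{n+1}-y_n\|.$$

Combining the last estimate with (3.3), (3.4) and $1-\rho\alpha_n\ge\frac12$, we obtain

$$\tau\alpha_ns_n+\frac\varepsilon6e_n^2\le s_n-s_{n+1}+2\alpha_n\langle v,y_n-q\rangle.\tag{3.7}$$

**Step 3: Summation over blocks.** Suppose, for a contradiction, that $L:=\limsup_ns_n>0$. Choose $K>0$ with $2\langle v,y_n-q\rangle\le K$ for all $n$, and choose $n_j\to\infty$ with $s_{n_j}\to L$. Apply Lemma 2.3 with $\eta=L/(2K)$.

By (3.7), $s_{n+1}\le s_n+K\alpha_n$, so $s_n\ge s_{n_j}-K\sigma_j$ for $n\in I_j$. This and the definition of $L$ give

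$$\liminf_{j\to\infty}M_j(s_n)\ge\frac L2,\qquad\limsup_{j\to\infty}\,(s_{m_j}-s_{n_j})\le0.\tag{3.8}$$

Summing (3.7) over $I_j$, we find

$$\tau\sigma_jM_j(s_n)+\frac\varepsilon6\sum_{n\in I_j}e_n^2\le s_{m_j}-s_{n_j}+2\sigma_j\langle v,M_j(y_n)-q\rangle.\tag{3.9}$$

The right side is bounded, and hence so are the sums $\sum_{n\in I_j}e_n^2$. Therefore

$$\big(M_j(e_n)\big)^2\le M_j(e_n^2)\le\frac1\eta\Big(\sup_{n\ge m_j}\alpha_n\Big)\sum_{n\in I_j}e_n^2\to0.\tag{3.10}$$

Passing to a subsequence in $j$, we may assume that $M_j(x_n)\rightharpoonup p\in C$. By Lemma 2.3(ii), $M_j(x_{n+1})\rightharpoonup p$. By (3.10), $M_j(u_n)$, $M_j(z_n)$ and $M_j(y_n)$ then converge weakly to $p$ as well. Letting $j\to\infty$ in (3.9) and using (3.8), we get

$$\langle v,p-q\rangle\ge\frac{\tau L}4>0.\tag{3.11}$$

**Step 4: The point $p$ lies in $\Omega$.** Fix $y\in C$. By convexity, Lemma 2.2(ii) and (3.10),

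$$\Phi_1\big(y,M_j(u_n)\big)\le M_j\big(\Phi_1(y,u_n)\big)\le\Big(\frac1\beta+\frac1c\Big)\Big(\sup_n\|y-u_n\|\Big)M_j(e_n)\to0.$$

Weak lower semicontinuity gives $\Phi_1(y,p)\le0$, so $p\in EP(\Phi_1)$ by Lemma 2.1. The same argument with $\Phi_2,z_n,\alpha,a$ in place of $\Phi_1,u_n,\beta,c$ gives $p\in EP(\Phi_2)$.

Next, $\theta_n:=\|y_n-T_nz_n\|+\|T_np-Tp\|\to0$ by (3.6) and (H2), and

$$\|x_{n+1}-Tp\|\le\|x_{n+1}-y_n\|+\|z_n-p\|+\theta_n\le\|x_n-p\|+e_n+\theta_n.$$

All these terms are bounded, so for some constant $K'$,

$$\|x_{n+1}-Tp\|^2-\|x_n-p\|^2\le K'(e_n+\theta_n).$$

Apply $M_j$. The right side tends to $0$ by (3.10) and Lemma 2.3(i). On the left, Lemma 2.3(ii) with $a_n=\|x_n-Tp\|^2$ lets us replace $x_{n+1}$ by $x_n$. Hence

$$0\ge\limsup_{j\to\infty}M_j\big(\|x_n-Tp\|^2-\|x_n-p\|^2\big)=\|p-Tp\|^2+2\lim_{j\to\infty}\langle M_j(x_n)-p,\ p-Tp\rangle=\|p-Tp\|^2.$$

Thus $p\in\Omega$, and (3.11) contradicts (3.1). We conclude that $x_n\to q$. Since $\|u_n-q\|\le\|x_n-q\|$, also $u_n\to q$.

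**Step 5: The optimization problem.** Let $A$ be self-adjoint and $h'=\gamma f$. The objective $J$ of (OP) has gradient $J'(x)=\bar Ax-\gamma f(x)-u$ on $C$. This gradient is strongly monotone with constant $\tau$, and $J'(q)=-v$. For $x\in\Omega\setminus\{q\}$ and $0<t<1$, (3.1) gives

$$\frac d{dt}J(q+t(x-q))\ge-\langle v,x-q\rangle+t\tau\|x-q\|^2>0.$$

Hence $J(x)>J(q)$. □

**Corollary 3.2** (Jung [2, Theorem 3.1]) *Let $C\pm C\subset C$, and assume* (H1)–(H4) *and* (1.2)*, with $A$ self-adjoint, $\bar\gamma\in(0,1)$ and $0<\gamma<(1+\mu)\bar\gamma/k$. Let $h$ be a potential function for $\gamma f$. Then, for all $u,x_1\in C$, the sequences $\{x_n\}$ and $\{u_n\}$ generated by* (IS) *converge strongly to a point of $\Omega$ which solves* (OP).

**Proof** This is a special case of Theorem 3.1. Note that $(1+\mu)\bar\gamma<1+\mu\bar\gamma$, so Jung's restriction on $\gamma$ implies the one in (H3). □

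**Remark 3.1**

(1) The statement in [2] also assumes weak upper semicontinuity of $\Theta(\cdot,y)$ and a coercivity or boundedness condition, labelled (A5), (B1) and (B2) there. These are not needed.

(2) Theorem 3.1 applies to any sequences satisfying (IS), so its proof uses no existence theorem for $u_n$. That the scheme can always be run is classical [17,18]: if $G$ satisfies (A1)–(A4), $r>0$ and $x\in H$, then exactly one $z\in C$ satisfies $G(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Take $G(z,y)=\Theta(z,y)+\varphi(y)-\varphi(z)$, $r=r_n$ and $x=x_n-r_nBx_n$.

(3) Self-adjointness is not written in the definition of strong positivity in [2], but it is used at the start of the proof there. It is necessary for the assertion about (OP). Take $H=C=\mathbb R^2$, $T_n=I$ and $\mu=1$, let $\Theta,\varphi,B,F,f,h$ vanish, and let $A=I+R$, where $R$ is the rotation through $\pi/2$. For $u\ne0$, the limit $q=(2I+R)^{-1}u$ differs from the minimizer $u/2$.

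(4) The last condition in (W), which is the only bounded-variation condition we retain, cannot simply be deleted. Take $H=C=\mathbb R$, $T_n=-I$, $A=I$, $\mu=u=1$ and $\beta_n=0$, and let $\Theta,\varphi,B,F,f$ vanish. Then $x_{n+1}=\alpha_n-(1-2\alpha_n)x_n$. With $\alpha_n=0$ for odd $n$, $\alpha_n=1/n$ for even $n$, and $x_1=\frac12$, we get $x_n=(-1)^{n+1}/2$.

## References

1. Peng, J-W, Yao, J-C: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwanese J Math. **12**, 1401–1432 (2008)
2. Jung, JS: A general composite iterative method for generalized mixed equilibrium problems, variational inequality problems and optimization problems. J Inequal Appl. **2011**, 51 (2011)
3. Halpern, B: Fixed points of nonexpanding maps. Bull Amer Math Soc. **73**, 957–961 (1967)
4. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch Math. **58**, 486–491 (1992)
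5. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350–2360 (2007)
6. Chancelier, J-P: Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces. arXiv:0712.1172
7. Aoyama, K: Convergence theorems for an equilibrium problem (in Japanese). RIMS Kôkyûroku **1683**
8. Aoyama, K, Kimura, Y: A note on the hybrid steepest descent methods. arXiv:1101.0881
9. Xu, HK: An iterative approach to quadratic optimization. J Optim Theory Appl. **116**, 659–678 (2003)
10. Baillon, J-B: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C R Acad Sci Paris Sér A. **280**, 1511–1514 (1975)
11. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull Amer Math Soc. **82**, 959–961 (1976)
12. Bruck, RE: On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. J Math Anal Appl. **61**, 159–164 (1977)
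13. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J Math Anal Appl. **72**, 383–390 (1979)
14. Czarnecki, M-O, Noun, N, Peypouquet, J: Splitting forward-backward penalty scheme for constrained variational problems. J Convex Anal. **23**, 531–565 (2016)
15. Kushner, HJ, Clark, DS: Stochastic Approximation Methods for Constrained and Unconstrained Systems. Springer, New York (1978)
16. Maingé, P-E: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
17. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math Student. **63**, 123–145 (1994)
18. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J Nonlinear Convex Anal. **6**, 117–136 (2005)
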